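# ROSA: Minimax-Optimal Multi-Agent Stochastic Approximation under Delays and Markovian Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server solves a stochastic approximation (SA) problem of condition number $\kappa$ with the help of $N$ agents. The agents observe independent Markov chains with mixing time $\tau_{mix}$, and their messages suffer arbitrary delays with average $\tau_{avg}$. The guarantee for the DASA algorithm requires on the order of $\kappa^2\tau_{mix}(\tau_{avg}+1)(1+\frac1{N\varepsilon})\log\frac1\varepsilon$ iterations to reach relative mean-square error $\varepsilon$. We prove that the optimal number of iterations is, up to universal constants,
$$\tau_{mix}+\kappa(\tau_{avg}+1)\log\frac1\varepsilon+\frac{\kappa^2(\tau_{avg}+\tau_{mix})}{N\varepsilon}.$$
Thus, after one warm-up period, the entire cost of mixing is divided by $N$. The upper bound is attained by ROSA, a ROtating-agent SA method that also tolerates down-link delays. The lower bound holds for all randomized algorithms.

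## I. Introduction

Parallel agents can reduce the variance of SA even when each of them follows a Markov trajectory [3]. Dal Fabbro et al. [1], building on [2], [4], proposed DASA to retain this benefit under unbounded up-link delays. In the notation of Section III, their main theorem states that, for a step size $\alpha\le\mu/(C_1L^2\tau_{mix})$, the mean-square error after $T$ iterations is
$$O(\sigma^2)\left[\exp\left(-\frac{\alpha\mu T}{8(\tau_{avg}+1)}\right)+\frac{L^2\alpha\tau_{mix}}{\mu}\left(\frac1N+\alpha\right)\right].\tag{1}$$
To our knowledge, this is the best available bound for their model. After tuning $\alpha$, both the transient and the variance are governed by the product $\tau_{mix}\tau_{avg}$. Moreover, the $N$-fold speedup appears only after a time proportional to $N$.

Sharper results exist when one of the two difficulties is absent. For i.i.d. stochastic optimization, mini-batching with rejection of stale gradients is very effective [5]. Attia, Gaash and Koren [6] use it to obtain rates in terms of delay quantiles, and leave Markovian data open. For Markovian data without delays, Kotsalis, Lan and Li [7] and Beznosikov et al. [8] analyze extrapolation and extragradient methods. Their complexities contain a term $\tau_{mix}\kappa\log(1/\varepsilon)$, which reducing the variance does not remove.

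**Contributions:** We determine the minimax complexity of the model of [1].

1. We improve (1) under the same assumptions (Theorem 1). The exponent loses all dependence on $\tau_{mix}$ and scales with $\kappa$ instead of $\kappa^2$. In the variance, $\tau_{mix}\tau_{avg}$ becomes $\tau_{mix}+\tau_{avg}$. Down-link delays, left open in [1], are covered.
2. For uniformly ergodic chains, we remove the factor $\log T$ hidden in $\tau_{mix}$ (Theorem 2).
3. We match every term of Theorem 1 by a lower bound (Theorem 3). We also show that no sharper analysis of DASA could give the optimal rate (Proposition 1).

Several ingredients are borrowed. Rejecting stale messages, and the way we count them, follow [5], [6]. Skipping samples of a chain appears in [7], [9]. The outer iteration is the extragradient method [10] with growing batches [11], analyzed as in [12]. The additional idea is to skip samples separately for each agent, so that some agents drive the iteration while the others mix.

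## II. Problem Setting and ROSA

We seek $\theta^*\in\mathbb R^m$ with $\bar g(\theta^*)=0$, where $\bar g(\theta)=\mathbb E_{o\sim\pi}[g(\theta,o)]$. Agent $i$ observes a process $(o_{i,t})_{t\ge0}$.

**Distributed Asynchronous SA.** At iteration $k=0,1,\dots$, the server broadcasts $\theta_k$. It then holds, from each agent $i$, a time-stamped *report*
$$g(\theta_{s_{i,k}},o_{i,t_{i,k}}),\qquad 0\le s_{i,k}\le t_{i,k}\le k.$$
The down-link delay is $t_{i,k}-s_{i,k}$ and the up-link delay is $k-t_{i,k}$. The model of [1] is the case $s_{i,k}=t_{i,k}$. We put
$$\tau_{i,k}=k-s_{i,k},\qquad \tau_{avg}=\frac1{NT}\sum_{k=0}^{T-1}\sum_{i=1}^N\tau_{i,k}.$$
The stamps form an arbitrary deterministic array, so reports may be repeated, skipped or reordered. Random stamps that are independent of the observations are handled by conditioning.

**ROSA:** Let $\mu$ and $L$ be as in Section III and let $\kappa=L/\mu$. Set
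$$\eta=\frac1{4L},\qquad B_j=\left\lceil320\,\kappa\, e^{j/(16\kappa)}\right\rceil.$$
Starting from $x_0=\theta_0$, step $j$ computes
$$y_j=x_j+\eta G_j,\qquad x_{j+1}=x_j+\eta G_j'.\tag{2}$$
Here $G_j$ and $G'_j$ are averages of $B_j$ reports evaluated at $x_j$ and $y_j$, respectively.

Each average is collected in one *round*, during which the server keeps broadcasting the corresponding query point. Fix integers $1\le h\le\tau\le w$. At each iteration the server scans the agents in order. As long as the batch is not full, it accepts the report of agent $i$ if both of the following hold.

- **(R1)** The stamp $s_{i,k}$ is at least the first iteration of the current round.
- **(R2)** If no report of agent $i$ has been accepted yet, then $t_{i,k}\ge w$. Otherwise, let $\ell$ be the sampling time of its latest accepted report. Then $t_{i,k}\ge\ell+h$ if that report belongs to the current round, and $t_{i,k}\ge\ell+\tau$ if it belongs to an earlier round.

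When the batch is full, the next round starts at the next iteration. After iterations $0,\dots,T-1$, the output is $\hat\theta_T=x_J$, where $J$ is the number of completed steps. We write $\delta_T=\|\hat\theta_T-\theta^*\|$.

**Remark 1.** Acceptance depends only on the stamps. Hence $J$, the rounds and the accepted sampling times are deterministic.

## III. Convergence Analysis

We work under the assumptions of [1].

**Assumption 1.** There are a root $\theta^*$ and $\mu>0$ such that $\langle\theta-\theta^*,\bar g(\theta)\rangle\le-\mu\|\theta-\theta^*\|^2$ for all $\theta$.

**Assumption 2.** For every $o$, the map $g(\cdot,o)$ is $L$-Lipschitz and $\|g(\theta,o)\|\le L(\|\theta\|+\sigma)$, where $\sigma\ge\max\{\|\theta^*\|,\|\theta_0\|\}$.

**Assumption 3.** The observation processes are mutually independent, irreducible, aperiodic Markov chains with kernels $P_i$ and stationary law $\pi$. Their initial laws are arbitrary.

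Independence refers to whole trajectories, which is also how the proofs in [1] use it.

**Definition 1.** An integer $\tau_{mix}\ge1$ is a mixing time at tolerance $\beta\ge0$ if, for all $i,\theta,o$ and all $t-s\ge\tau_{mix}$,
$$\big\|\mathbb E[g(\theta,o_{i,t})\mid o_{i,s}=o]-\bar g(\theta)\big\|\le\beta(\|\theta\|+\sigma).$$

The definition in [1] is the case $\beta=\alpha^2$. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and universal.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\tau_{mix}$ be a mixing time at tolerance $\beta\le\mu/8$. Run ROSA with $h=\tau=w=\tau_{mix}$. Then $\mathbb E[\delta_T^2]\le9\sigma^2$ for all $T$, and for all $T\ge4w$,*
$$\mathbb E[\delta_T^2]\le O(\sigma^2)\left[\exp\left(-\frac{cT}{\kappa(\tau_{avg}+1)}\right)+\frac{\kappa^2(\tau_{avg}+\tau_{mix})}{NT}+\frac{\beta^2}{\mu^2}\right].\tag{3}$$

Making $\beta$ small typically costs a factor $\log(1/\beta)$ in $\tau_{mix}$. The next result avoids this cost.

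**Theorem 2.** *Let Assumptions 1–3 hold, and suppose that $\|P_i^{t_{mix}}(o,\cdot)-P_i^{t_{mix}}(o',\cdot)\|_{TV}\le1/2$ for all $i,o,o'$. Run ROSA with*
$$h=t_{mix},\qquad \tau=h\lceil\log_2(16\kappa)\rceil,\qquad w=\tau+h\lceil\log_2N\rceil.$$
*Then, for all $T\ge4w$,*
$$\mathbb E[\delta_T^2]\le O(\sigma^2)\left[\exp\left(-\frac{cT}{\kappa(\tau_{avg}+1)}\right)+\frac{\kappa^2\big(\tau_{avg}+t_{mix}+\tau e^{-cT/(\kappa\tau)}\big)}{NT}\right].\tag{4}$$

For the lower bound, an *algorithm* is any randomized rule that chooses its queries and its output from the reports received so far. It may send different queries to different agents. It may also know all parameters and all delays in advance.

**Theorem 3.** *Fix $L\ge4\mu$, $\sigma>0$, $0\le\beta\le\mu$, $D\ge0$ and integers $N,T,\tau_{mix}\ge1$. There are up-link delays with $\tau_{avg}\le D$ for which the following holds. For every algorithm, some instance satisfying Assumptions 1–3 with $\theta_0=0$, and having mixing time $\tau_{mix}$ at tolerance $\beta$, gives*
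$$\mathbb E[\delta_T^2]\ge c\sigma^2\min\left\{1,\ \exp\left(-\frac{24T}{\kappa(D+1)}\right)+\frac{\kappa^2(D+\tau_{mix})}{NT}+\frac{\beta^2}{\mu^2}\right\}.\tag{5}$$
*If $T\le\tau_{mix}$, the right side can be replaced by $\sigma^2/4$. The dimension of the instance may depend on the parameters.*

**Corollary 1.** *There is a universal $C$ with the following property. Let $\kappa\ge4$, $\varepsilon\le1/C$, $\beta^2\le\varepsilon\mu^2/C$, and*
$$T^*=\tau_{mix}+\kappa(D+1)\log\frac1\varepsilon+\frac{\kappa^2(D+\tau_{mix})}{N\varepsilon}.$$

*(a) If $T\ge CT^*$ and $\tau_{avg}\le D$, then ROSA with $h=\tau=w=\big\lfloor T/\big(C(1+\frac{\kappa^2}{N\varepsilon})\big)\big\rfloor$ achieves $\mathbb E[\delta_T^2]\le\varepsilon\sigma^2$. This tuning uses neither the delays nor the mixing time.*

*(b) If $T\le T^*/C$, no algorithm achieves this error for all instances and all delays with $\tau_{avg}\le D$.*

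*Proof.* In (a), the chosen $\tau$ is at least $\tau_{mix}$, so it is itself a mixing time at tolerance $\beta$. Also $T\ge4\tau$. The bracket in (3) is then at most $\varepsilon^{cC}+3\varepsilon/C$, which suffices for large $C$.

In (b), either $T\le\tau_{mix}$, or one of the last two terms of $T^*$ is at least $CT/3$. Theorem 3 then gives error at least $c\sigma^2\min\{1,\varepsilon^{72/C},C\varepsilon/3\}$. For large $C$ this exceeds $\varepsilon\sigma^2$. ∎

**Main Takeaways:**

*Comparison with DASA.* Theorem 1 gives ROSA the bound (1) for every admissible $\alpha$, with $C_1$ large. To see this, take $\beta=\alpha^2$ and $\mu\le1\le L$ as in [1].

- If $\alpha\mu T\le\tau_{avg}+1$, then (1) is at least of order $\sigma^2$.
- Otherwise $T\ge4\tau_{mix}$. The exponent in (3) exceeds that in (1) by a factor of at least $8cC_1\kappa\tau_{mix}$. The other two terms in (3) are at most $L^2\alpha\tau_{mix}/(\mu N)$ and $\alpha^2$.

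Tuning (1) gives the rate $\sigma^2\kappa^2\tau_{mix}(\tau_{avg}+1)\log(NT)/(NT)$. (The corresponding display in [1] has $\mu$ where the substitution gives $\mu^2$.)

*Effect of Delays.* The proof gives more than a dependence on the average. Take any set $\mathcal A$ of $A$ agents and any integer $d\ge0$. Let $S$ be the number of pairs $(i,k)$ with $i\in\mathcal A$, $k<T$ and $\tau_{i,k}\le d$. If $2S/A\ge4w$, then (3) and (4) hold with $(N,T,\tau_{avg})$ replaced on the right by $(A,2S/A,d)$. Thus ROSA adapts to every delay quantile of every subset of agents, and it tolerates crashed agents.

*Linear Convergence Speedup.* The $N$-fold speedup in [1] requires $T\gtrsim N\kappa^2\tau_{mix}\tau_{avg}\log(NT)$. In (4) it starts at $T\gtrsim t_{mix}\log(2\kappa N)+\kappa(\tau_{avg}+1)\log(NT)$, which is logarithmic in $N$.

The instances behind the first two terms of (5) mix exactly within $\tau_{mix}$ steps, so they also apply to Theorem 2. Hence the second term of (4) is optimal within a factor $O(\log\kappa)$, and within a constant once $T\gtrsim\kappa\tau\log(\tau/t_{mix})$.

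*The Role of Rotation.* Without delays, DASA reduces to
$$\theta_{k+1}=\theta_k+\frac\alpha N\sum_{i=1}^Ng(\theta_k,o_{i,k}).\tag{6}$$
This iteration can overfit the current states of the chains. As a result, it needs nearly $\kappa\tau_{mix}$ iterations even when $N$ is polynomially large.

**Proposition 1.** *Let $\kappa\ge144$, $N\ge1$, and let $\tau_{mix}$ be a multiple of 4. There is an instance with $\beta=0$ and stationary chains on which (6) satisfies $\mathbb E\|\theta_T-\theta^*\|^2\ge\sigma^2/12$ for every $\alpha\in(0,1/L]$ and every $T\ge\tau_{mix}$ with $T\log(2NT)\le c\kappa\tau_{mix}$.*

For example, let $N=\tau_{mix}=\kappa^3$. Then (6) has error of order $\sigma^2$ until $T$ is of order $\kappa^4/\log\kappa$, whereas ROSA has error $O(\sigma^2/\kappa)$ at $T=4\kappa^3$.

## IV. Proof of Theorems 1 and 2

For a random vector $V$, write $\|V\|_2=(\mathbb E\|V\|^2)^{1/2}$. In the setting of Theorem 2, read $\beta$ as $0$ in all formulas below.

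**Outline of the Analysis:** Lemma 1 is a counting argument that forces the number $J$ of completed steps to be large. Lemma 2 shows that each batch behaves almost like an independent sample. Lemma 3 deduces that the error decays geometrically in $J$.

**Auxiliary Lemmas.**

**Lemma 1.** *For any $\mathcal A,A,d,S$ as in Section III,*
$$S\le Aw+3A(d+1)(J+1)+2\sum_{j=0}^J\Big[(h+d)B_j+(\tau-h)\min\{B_j,A\}\Big].$$

*Proof.* At most $2(J+1)$ rounds start before iteration $T$. Every pair $(i,k)$ counted by $S$ satisfies $k\le s_{i,k}+d\le t_{i,k}+d$, and falls into one of three classes.

(i) *The report fails (R1) or finds the batch full.* Then $k$ is among the first $d$ iterations of its round, or is the last one. There are at most $2A(d+1)(J+1)$ such pairs.

(ii) *The report fails the test $t_{i,k}\ge w$.* Then $k<w+d$. There are at most $A(w+d)\le Aw+A(d+1)(J+1)$ such pairs.

(iii) *The report is accepted, or fails (R2) because of an earlier accepted report.* Charge the pair to the accepted report in question, and let $\ell$ be that report's sampling time. If the pair and that report lie in the same round, then $\ell\le k<\ell+h+d$. Otherwise $\ell\le k<\ell+\tau+d$, and that report was the last one accepted from agent $i$ in its round.

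So each accepted report is charged at most $h+d$ times, except that an agent's last report in a round may be charged $\tau-h$ more times. A round of step $j$ contains at most $B_j$ accepted reports. At most $\min\{B_j,A\}$ of them are last reports of agents in $\mathcal A$. Adding the three classes proves the claim. ∎

**Lemma 2.** *Consider a completed round with query $z$, batch size $B$ and batch average $G$. Let $\mathcal F$ be generated by the initial states and the observations accepted in earlier rounds. Put $\Delta=\|z-\theta^*\|_2$ and $\nu=\kappa/B+\beta^2/\mu^2$. Then $z$ is $\mathcal F$-measurable and $G-\bar g(z)=b+\xi$, where $\mathbb E[\xi\mid\mathcal F]=0$ and*
$$\|b\|_2\le\mu\left(\frac\Delta8+2\sigma\sqrt\nu\right),\qquad\|\xi\|_2^2\le\frac{5L^2(\Delta+2\sigma)^2}{B}.$$

*Proof.* By (R1), each accepted report is evaluated at the query of its own round. By induction, $z$ is $\mathcal F$-measurable. Let $R=\|z-\theta^*\|+2\sigma$, so that $\|z\|+\sigma\le R$ and $\|g(z,\cdot)\|\le LR$.

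Reveal the initial states, and then the accepted observations in order of acceptance. For each agent, the revealed times are deterministic and increasing. By independence and the Markov property, conditionally on what has been revealed at any stage, the chains continue independently from their last revealed states.

*Setting of Theorem 1.* Let $Y_1,\dots,Y_B$ be the reports of the round. Let $\bar Y_l$ be the conditional mean of $Y_l$ given everything revealed before it. By (R2), its sampling time is at least $\tau_{mix}$ after the last revealed time of the same agent. Hence $\|\bar Y_l-\bar g(z)\|\le\beta R$. Take
$$b=\frac1B\sum_l\big(\bar Y_l-\bar g(z)\big),\qquad\xi=\frac1B\sum_l\big(Y_l-\bar Y_l\big).$$
Then $\|b\|_2\le\beta(\Delta+2\sigma)$. Orthogonality of martingale differences gives $\mathbb E[\|\xi\|^2\mid\mathcal F]\le L^2R^2/B$. Both claims follow, since $\beta\le\mu/8$ and $\beta\le\mu\sqrt\nu$.

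*Setting of Theorem 2.* The total variation contraction coefficient is submultiplicative. So every bounded vector-valued $f$ satisfies
$$\sup_o\|P_i^sf(o)-\pi(f)\|\le2\cdot2^{-\lfloor s/h\rfloor}\sup_o\|f(o)\|.\tag{7}$$
Take $b=\mathbb E[G\mid\mathcal F]-\bar g(z)$, and put $\rho=2^{-\tau/h}\le1/(16\kappa)$. Let $\ell_i$ be the last time of agent $i$ revealed in $\mathcal F$. Let $t_i^1<t_i^2<\cdots$ be its accepted sampling times in this round. By (R2),
$$t_i^a-\ell_i\ge\tau+(a-1)h,\qquad t_i^a\ge w+(a-1)h.$$

Split $g(z,\cdot)$ into $f_*=g(\theta^*,\cdot)$ and a remainder bounded by $L\|z-\theta^*\|$. By (7), the remainder contributes at most $2\rho L\Delta\le\mu\Delta/8$ to $\|b\|_2$. The contribution of $f_*$ is $B^{-1}\sum_iU_i$, where
$$U_i=\sum_aP_i^{\,t_i^a-\ell_i}f_*(o_{i,\ell_i}).$$
Since $\pi(f_*)=0$ and $\|f_*\|\le2L\sigma$, summing (7) over $a$ gives
$$\|U_i\|\le8\rho L\sigma\le\frac{\mu\sigma}2,\qquad\|\mathbb EU_i\|\le8L\sigma\,2^{-w/h}\le\frac{\mu\sigma}{2N}.$$
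The $U_i$ are independent, and at most $B$ of them are nonempty sums. Hence $\|\sum_iU_i\|_2\le\frac{\mu\sigma}{2}(\sqrt B+1)\le\mu\sigma\sqrt B$. This proves the bound on $b$.

Given $\mathcal F$, reports of different agents are independent, and each has variance at most $L^2R^2$. By (7), the covariance of an agent's $a$-th and $a'$-th reports has trace at most $2L^2R^2\,2^{-|a-a'|}$. Summing over all pairs gives $\mathbb E[\|\xi\|^2\mid\mathcal F]\le5L^2R^2/B$. ∎

**Lemma 3.** *For $0\le j\le J$,*
$$X_j:=\mathbb E\|x_j-\theta^*\|^2\le\sigma^2\left(4e^{-j/(16\kappa)}+320\beta^2/\mu^2\right).$$

*Proof.* Fix $j<J$. Put $e=G_j-\bar g(x_j)$, $e'=G_j'-\bar g(y_j)$ and $\nu=\kappa/B_j+\beta^2/\mu^2$. Let $Y=\mathbb E\|y_j-\theta^*\|^2$ and $Z=\mathbb E\|x_j-y_j\|^2$. Expanding (2) gives
$$\|x_{j+1}-\theta^*\|^2=\|x_j-\theta^*\|^2+2\eta\langle G_j',y_j-\theta^*\rangle+\eta^2\|G_j'-G_j\|^2-\|x_j-y_j\|^2.\tag{8}$$
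By Assumption 1 and Lemma 2,
$$\mathbb E\langle G_j',y_j-\theta^*\rangle\le-\mu Y+\mu\left(\frac Y8+2\sigma\sqrt{\nu Y}\right)\le-\frac34\mu Y+8\mu\sigma^2\nu.$$
Using Lemma 2 again, together with $B_j\ge320\kappa$ and $\mu\le L$,
$$\mathbb E\|e\|^2\le\frac{\mu^2X_j}{16}+16\mu^2\sigma^2\nu+\frac{20L^2X_j+80L^2\sigma^2}{B_j}\le\mu L\left(\frac{X_j}8+96\sigma^2\nu\right).$$
The same bound holds for $e'$, with $Y$ in place of $X_j$. Moreover,
$$\|G_j'-G_j\|^2\le3\left(L^2\|x_j-y_j\|^2+\|e\|^2+\|e'\|^2\right).$$
Substituting these bounds in (8), with $\eta L=1/4$, yields
$$X_{j+1}\le\left(1+\tfrac3{32}\eta\mu\right)X_j-\tfrac{45}{32}\eta\mu Y-\tfrac{13}{16}Z+160\eta\mu\sigma^2\nu.$$
Now use $Y\ge X_j/2-Z$ and $\eta\mu=1/(4\kappa)\le1/4$. The coefficient of $Z$ stays negative, so
$$X_{j+1}\le\left(1-\frac1{8\kappa}\right)X_j+\frac{\sigma^2}{8\kappa}\left(e^{-j/(16\kappa)}+\frac{320\beta^2}{\mu^2}\right).$$
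The claim follows by induction, because $X_0\le4\sigma^2$ and
$$4\left(1-\frac1{8\kappa}\right)+\frac1{8\kappa}\le4\left(1-\frac1{16\kappa}\right)\le4e^{-1/(16\kappa)}.\qquad∎$$

**Conclusion of the proof.** Lemma 3 and $\beta\le\mu/8$ give $\mathbb E[\delta_T^2]\le9\sigma^2$. With $u=(J+1)/(16\kappa)$, the lemma also gives
$$\mathbb E[\delta_T^2]\le\sigma^2\left(5e^{-u}+320\beta^2/\mu^2\right).$$
It remains to bound $e^{-u}$. Fix $\mathcal A$ and $d$ with $T':=2S/A\ge4w$, and put $\lambda=321\kappa/A$. We have $B_j/A\le\lambda e^{j/(16\kappa)}$ and $\min\{v,1\}\le2v/(1+v)$. Comparing sums of increasing functions with integrals gives
$$\sum_{j=0}^J\frac{B_j}A\le16\kappa\lambda e^u,\qquad\sum_{j=0}^J\min\left\{\frac{B_j}A,1\right\}\le32\kappa\log(1+\lambda e^u).$$
Dividing Lemma 1 by $A$, we obtain
$$\frac{T'}4\le48\kappa(d+1)u+32\kappa(h+d)\lambda e^u+64\kappa(\tau-h)\log(1+\lambda e^u).$$
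One of the three terms on the right is at least $T'/12$.

- If it is the first, then $e^{-u}\le\exp\big(-T'/(576\kappa(d+1))\big)$.
- If it is the second, then $e^{-u}=O\big(\kappa^2(h+d)/(AT')\big)$.
- The third vanishes in Theorem 1. In Theorem 2, it gives $\lambda e^u\ge e^v-1\ge ve^{v/2}$ with $v=T'/(768\kappa\tau)$. Hence $e^{-u}=O\big(\kappa^2\tau e^{-v/2}/(AT')\big)$.

This proves the bounds for general $(\mathcal A,d)$. Finally, take all agents and $d=\lfloor2\tau_{avg}\rfloor$. By Markov's inequality, $S\ge NT/2$. So $T'\ge T$, and (3) and (4) follow. ∎

## V. Proof of Theorem 3 and Proposition 1

Replacing $g(\theta,o)$ by $\sigma g(\theta/\sigma,o)$ shows that it suffices to treat $\sigma=1$.

**Auxiliary Constructions.** We use Le Cam's two-point argument, as do the single-chain lower bounds in [8]. Suppose that two scalar instances have roots $\pm r$, and that the two laws of the output are within total variation distance $1/2$. Then $\mathbb P_+(\hat\theta_T\le0)+\mathbb P_-(\hat\theta_T>0)\ge1/2$. So on one of the instances,
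$$\mathbb E[\delta_T^2]\ge r^2/4.\tag{9}$$

We also use a *window chain* of length $W$. Each agent has i.i.d. tokens $(\omega_t)_{t>-W}$. With probability $1/W$ a token is a nonzero label drawn from a given finite law, and otherwise it is $0$. Put $o_t=(\omega_{t-W+1},\dots,\omega_t)$. Let $\chi(o_t)$ be the most recent nonzero entry, or $0$ if there is none.

On its support, this chain is finite and stationary, and $P^W(o,\cdot)=\pi$. It is therefore irreducible and aperiodic. Every $\tau_{mix}\ge W$ is a mixing time at tolerance $0$.

**Proof of Theorem 3.** Let $p=\lfloor2D\rfloor+1\ge\max\{1,D\}$ and $s_{i,k}=t_{i,k}=p\lfloor k/p\rfloor$. Then $\tau_{avg}\le(p-1)/2\le D$. Only $K=\lceil T/p\rceil$ groups of $N$ queries are ever answered. It suffices to prove the bound for each term of (5) separately.

*Step 1: the exponential term.* We hide a chain of directions in a noiseless operator, following the technique used for parallel optimization in [13], [14]. Set
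$$\gamma=1-\frac2\kappa,\quad q=1-\frac3\kappa,\quad n=K+\lceil\kappa\rceil,\quad a_j=\frac{q^{j-1}}{\sqrt\kappa},\quad\vartheta_j=\frac{a_j}{\kappa-2}\le\frac{a_j}2.$$
Split the coordinates of $\mathbb R^{nM}$ into $n$ blocks of size $M\ge2(K+1)Nn/\vartheta_n^2$. Choose $u_j$ uniformly among the coordinate vectors of block $j$, independently for each $j$. With $\Pi$ the projection onto the unit ball, define
$$H(\theta)=a_1u_1+\gamma\sum_{j=1}^{n-1}\big(\langle u_j,\Pi\theta\rangle-\vartheta_j\big)_+u_{j+1},\qquad g(\theta)=\frac L2\big(H(\theta)-\theta\big).$$
The map $H$ is $\gamma$-Lipschitz. Hence $g$ is $L$-Lipschitz, and $-g$ is strongly monotone with modulus $L(1-\gamma)/2=\mu$. Also $\|g(0)\|\le L$. Since $\sum_ja_j^2\le1/3$ and $\gamma(a_j-\vartheta_j)=a_{j+1}$, the root is $\theta^*=\sum_{j\le n}a_ju_j$.

Consider an auxiliary run with the same random seed, in which group $l$ is answered using only the summands $j<l$ of $H$. Regard the output as group $K+1$. In this run, group $l$ depends only on the seed and on $u_1,\dots,u_{l-1}$.

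A vector in the unit ball has at most $\vartheta_n^{-2}$ coordinates exceeding $\vartheta_n$. A union bound therefore shows that, with probability at least $1/2$,
$$\langle u_j,\Pi\theta\rangle\le\vartheta_j\quad\text{for all }l\le K+1,\ \text{all }\theta\text{ in group }l,\ \text{and all }l\le j\le n.$$
On this event the omitted summands vanish, so the auxiliary and true runs coincide. Then
$$\delta_T^2\ge\|\Pi\hat\theta_T-\theta^*\|^2\ge\sum_{j=K+1}^n\frac{a_j^2}4\ge\frac{q^{2(n-1)}}4\ge\frac{e^{-15}}4\exp\left(-\frac{12T}{\kappa p}\right).$$
The last inequality uses $q\ge e^{-6/\kappa}$ and $n-1\le T/p+\kappa+1$. Since $p\ge(D+1)/2$, some fixed choice of the $u_j$ gives the first term of (5). If $T<p$, it gives error at least a constant, which proves all of (5).

*Step 2: the case $T\le\tau_{mix}$.* Let $o_t=(\omega_t,\dots,\omega_{t+\tau_{mix}-1})$, started from the all-ones state. New entries are independent signs with mean $\pm1/\kappa$. This chain mixes exactly in $\tau_{mix}$ steps. For $g(\theta,o_t)=-\mu\theta+L\omega_t$, the two roots are $\pm1$. The reports before iteration $T$ are identical in the two instances, so (9) gives error at least $1/4$.

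*Step 3: the variance term.* By Steps 1 and 2, we may assume $T\ge\Lambda:=\max\{\tau_{mix},p\}$. Use the window chain with $W=\tau_{mix}$ if $\tau_{mix}\ge p$, and with $W=1$ otherwise. Its labels are signs with mean $\pm\zeta$, where
$$\zeta^2=\min\left\{\frac1{\kappa^2},\frac\Lambda{12NT}\right\}.$$
Let $g(\theta,o)=-\mu\theta+L\chi(o)$. The roots are $\pm r$, where $r=\kappa\zeta\big(1-(1-1/W)^W\big)\in[\kappa\zeta/2,1]$.

Since $\zeta\le1/4$, the Kullback–Leibler divergence per token is
$$\frac\zeta W\log\frac{1+\zeta}{1-\zeta}\le\frac{3\zeta^2}W.$$
If $\tau_{mix}\ge p$, the output depends on at most $2NT$ tokens. Otherwise it depends on $NK\le2NT/p$ tokens. In both cases the total divergence is at most $6NT\zeta^2/\Lambda\le1/2$. Pinsker's inequality and (9) give error at least
$$\frac1{16}\min\left\{1,\frac{\kappa^2\Lambda}{12NT}\right\}.$$
As $\Lambda\ge(D+\tau_{mix})/2$, this is the second term of (5).

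*Step 4: the tolerance term.* Let $o\in\{-1,1\}$ and $g(\theta,o)=-\mu\theta+\beta o/2$. Definition 1 then holds for any chain. Start every chain at $1$. At each step, with probability $1/(2NT)$, redraw its state from the law with mean $\pm1/2$. The roots are $\pm\beta/(4\mu)$. In both instances, all observations before time $T$ equal $1$ with probability at least $1/2$. So (9) gives error at least $\beta^2/(64\mu^2)$. ∎

**Proof of Proposition 1.** The construction reserves a coordinate for each small set of samples, an idea taken from overfitting examples in convex optimization [15], [16].

*The instance.* Use the window chain with $W=\tau_{mix}$ and labels uniform on $\{1,\dots,M\}$, where $M\ge2\kappa N$. Let $\mathcal Q$ be the family of nonempty label sets of size at most $4N$. For $x\in\mathbb R^M$ and $Q\in\mathcal Q$, put
$$\psi_Q(x)=\tfrac12\Big(\min_{a\in Q}x_a-\max_{a\notin Q}x_a\Big)_+.$$
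On each cone where the order of the coordinates is fixed, the nonzero entries of $\psi=(\psi_Q)_Q$ are half-differences of consecutive coordinates. So $\psi$ is linear there, with norm at most 1. Being continuous, it is 1-Lipschitz.

Write $\theta=(v,x,y)\in\mathbb R\times\mathbb R^M\times\mathbb R^{\mathcal Q}$. Let $\mathbf e_a$ be the coordinate vectors of $\mathbb R^M$, with $\mathbf e_0=0$. Define
$$g(\theta,o)=\Big(-\mu v,\ \ \tfrac L2\big(\mathbf e_{\chi(o)}-x\big),\ \ \Big[\big(\tfrac L2\mathbf 1\{\chi(o)\in Q\}-3\mu\big)y_Q+\mu\psi_Q(x)\Big]_{Q\in\mathcal Q}\Big).$$
This map is $(L/2+\mu)$-Lipschitz, and $\|g(0,o)\|\le L/2$. The vector $x^*=\mathbb E[\mathbf e_{\chi(o)}]$ has equal coordinates, so $\psi(x^*)=0$ and $\theta^*=(0,x^*,0)$ is a root. The mean coefficient of $y_Q$ is at most $-2\mu$. The cross term is at most $\mu\|x-x^*\|\|y\|$, so Assumption 1 holds. Start from $\theta_0=(1,0,0)$.

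*Small steps.* If $\alpha\mu T\le1/2$, then $v_T=(1-\alpha\mu)^T\ge1/2$ and we are done.

*Large steps.* Otherwise $\alpha LW\ge\kappa W/(2T)\ge8$, for $c$ small. Call an agent *frozen* if it receives a label in $(-W/2,0]$ and none in $(0,W/2]$. Its value $\chi(o_{i,t})$ is then constant and nonzero for $0\le t\le W/2$. Each agent is frozen with probability at least $(1-e^{-1/2})/2>1/6$. Hence, with probability at least $1/12$, at least $N/12$ agents are frozen. We work on this event.

Along (6), the vectors $x$ and $y$ stay nonnegative, and the entries of $x$ sum to at most 1. At iteration $W/4$, the label $a$ of each frozen agent satisfies
$$x_a\ge\frac{1-e^{-\alpha LW/8}}N>\frac1{2N}.$$
Consider the level sets $\{a:x_a>s\}$ for $s\in[\frac1{4N},\frac1{2N}]$. They are nested, belong to $\mathcal Q$, and contain all frozen labels. There are at most $4N$ of them. So one of them, $Q$, occurs for an interval of $s$ of length at least $1/(16N^2)$. Thus $\psi_Q(x)\ge1/(32N^2)$, and the next iterate has
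$$y_Q\ge\frac{\alpha\mu}{32N^2}\ge\frac1{64N^2T}.$$

Each of the following $W/4$ iterations multiplies $y_Q$ by at least $1+\alpha(L/24-3\mu)\ge e^{\alpha L/50}$. Each later iteration multiplies it by at least $1-3\alpha\mu\ge e^{-4\alpha\mu}$. At time $T$, therefore,
$$y_Q\ge\frac1{64N^2T}\exp\left(\alpha\mu T\Big(\frac{\kappa W}{200T}-4\Big)\right)\ge1,$$
because $\alpha\mu T>1/2$ and $\kappa W/T\ge\log(2NT)/c$ with $c$ small. So the squared error is at least 1 with probability at least $1/12$. ∎

## VI. Conclusion and Future Work

Letting the agents take turns makes multi-agent SA minimax optimal in the average delay, the mixing time, the condition number and the number of agents simultaneously. For mixing measured in total variation, a factor $\log\kappa$ remains between (4) and (5) at short horizons, and we do not know whether it is necessary. Delays that depend on the observations, and agents with different mean operators, are not covered by this analysis.
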